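# Tree-Structured Density Estimation with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy lets an analyst study a population without seeing a single record. In this paper, we determine, up to logarithmic factors, how many users are needed to learn a tree-structured distribution in this model. The tree is unknown, and we assume nothing about its degrees or its conditional probabilities.

For $d$ attributes over a fixed alphabet, squared Hellinger error $\alpha$ and privacy budget $\varepsilon\le1$, the answer is $\tilde\Theta(d^3/(\alpha^2\varepsilon^2))$ with interaction and $\tilde\Theta(d^4/(\alpha^2\varepsilon^2))$ without it. Our interactive protocol runs in polynomial time, uses polylogarithmically many rounds, and asks each user for one bit. The matching lower bound allows arbitrary interaction. In Kullback-Leibler divergence, over at least three symbols, the rate is $\tilde\Theta(d^4/(\alpha^2\varepsilon^2))$ in both models. For Bayesian Networks with in-degree $m$, a known attribute order and unknown edges, the two exponents become $m+2$ and $m+3$.

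## 1 Introduction

> "Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise."
> *John W. Tukey*

An organization that collects data from its users often wants a model of the whole population, from which it can draw synthetic records and answer later questions. The users may trust nobody with their records. The local model of differential privacy reconciles the two sides, since every record is randomized before it leaves its owner.

### 1.1 Density Estimation Without a Curator

The classical tractable model for a high-dimensional distribution is a tree [7]. Without privacy, a tree on $d$ attributes can be learned to squared Hellinger error $\alpha$ from $\tilde\Theta(d/\alpha)$ records [3, 11]. Zhang et al. [21] point to learning graphical models in statistical distance as a question for private estimation. To our knowledge, the optimal rate in the local model was unknown, even for binary trees.

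The natural protocol estimates all pairwise marginals and fits a tree to them. We show that it is optimal among non-interactive protocols, and that interaction improves on it by a factor of $d$ and no more, up to logarithms.

### 1.2 Organization & Contributions

In **Section 2**, we define the model and review the related work. In **Sections 3 and 4**, we analyze a non-interactive and an interactive protocol. In **Section 5**, we prove matching lower bounds.

Together, these give the following sample complexities. Each entry is to be divided by $\alpha^2\varepsilon^2$, and is tight up to a polylogarithmic factor in $d/\alpha$.

| Class | Squared Hellinger, interactive | Squared Hellinger, non-interactive | KL, either model |
|---|---|---|---|
| Trees | $d^3$ | $d^4$ | $d^4$ |
| In-degree $m$, known order | $d^{m+2}$ | $d^{m+3}$ | $d^{m+3}$ |

We make the following remarks:

- The lower bounds in the last column need $m\ge1$ and at least three symbols.
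- The last two columns also hold for in-degree $m$ and an unknown order.
- The case $m=0$ shows that interaction saves a factor of $d$ already for product distributions.
- For small constant total variation error, the rates in the first two columns are tight as well.

In **Section 6**, we conclude and state what remains open.

## 2 Local Differential Privacy

There are $n$ users, holding independent records from a distribution $P$ on $[k]^d$. We fix $k\ge2$ and $m\ge0$, and hidden constants may depend on them. Throughout, $d\ge 2m+2$, $0<\alpha\le10^{-5}$ and $0<\varepsilon\le1$. Logarithms are natural, and running times count real arithmetic operations.

**Table of notations**

| Notation | Description |
|---|---|
| $U$ | Uniform distribution |
| $R_S$ | Marginal of $R$ on the attribute set $S$ |
| $H^2(P,Q)$ | $\frac12\lVert\sqrt P-\sqrt Q\rVert_2^2$ |
| $\lVert r\rVert_R$ | $(\mathbb E_R\, r^2)^{1/2}$ |
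| $h$ | Binary entropy function |
| $s,\ q,\ \ell$ | $s=\max\{4,2m+1\}$, $q=k^s$, $\ell=\log(d/\alpha)$ |

We use the standard inequalities $H^2\le \mathrm{TV}\le\sqrt2H$ and $2H^2\le \mathrm{KL}$.

### 2.1 Basic Definitions & Theorems

A protocol first draws public coins. The users then write finitely many bits on a public board. The board determines who writes next. Each message depends on the board and on the writer's record and private coins.

**Definition 2.1 (Local privacy).** A protocol is $\varepsilon$-locally private if, for all public coins, changing one record changes the probability of any transcript by a factor of at most $e^\varepsilon$. It is *non-interactive* if each user sends one message without seeing the others.

**Definition 2.2 (Learning).** A protocol learns a class to error $\alpha$ in $H^2$ if, for every $P$ in the class, its output distribution satisfies $H^2(P,\hat Q)\le\alpha$ with probability at least $2/3$. Learning in $\mathrm{KL}(P\Vert\hat Q)$ is defined in the same way.

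Our protocols access the data only through the following variant of a mechanism of Duchi et al. [13].

**Lemma 2.1 (Mean estimation).** Let $\psi$ be a public map into the Euclidean unit ball of $\mathbb R^K$. With probability $1-\delta$, we can estimate every coordinate of $\mathbb E_P\psi$ within $a$, using one $\varepsilon$-private bit from each of $O(\log(2K/\delta)/(a^2\varepsilon^2))$ users.

*Proof.* Each user receives an independent public vector $\xi\sim\mathcal N(0,I)$ and sends $Y\in\{\pm1\}$ with mean
$$\tanh(\varepsilon/2)\,\lVert\psi(x)\rVert_2\operatorname{sign}\langle\xi,\psi(x)\rangle .$$
The probability of either answer lies between $(1\pm\tanh(\varepsilon/2))/2$, and the ratio of these two numbers is $e^\varepsilon$. By rotational invariance, $\mathbb E[Y\xi]=\sqrt{2/\pi}\tanh(\varepsilon/2)\,\mathbb E_P\psi$. The coordinates of $Y\xi$ are sub-Gaussian, so the rescaled average has the stated accuracy. ∎

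### 2.2 Bayesian Networks

A *structure* $T$ is a directed acyclic graph on $[d]$, with parent sets $\mathrm{pa}(v)$. A distribution factorizes over $T$ if $Q(x)=\prod_vQ(x_v\mid x_{\mathrm{pa}(v)})$. We consider three classes:

- $\mathcal B_m$, where every parent set has size at most $m$.
- $\mathcal O_m$, where in addition $\mathrm{pa}(v)\subseteq\{1,\dots,v-1\}$.
- $\mathcal T$, where $T$ is a rooted spanning tree. For this class we set $m=1$.

As classes of distributions, $\mathcal O_1\subseteq\mathcal T=\mathcal B_1$.

For a distribution $R$, let $R^T(x)=\prod_vR(x_v\mid x_{\mathrm{pa}(v)})$, and define the *gap* $G(R,T)=\mathrm{KL}(R\Vert R^T)$. If $Q$ factorizes over $T$, then
$$\mathrm{KL}(R\Vert Q)=G(R,T)+\sum_v\mathbb E_R\log\frac{R(x_v\mid x_{\mathrm{pa}(v)})}{Q(x_v\mid x_{\mathrm{pa}(v)})}.\tag{1}$$
Thus $G(R,T)$ is the minimum of $\mathrm{KL}(R\Vert Q)$ over such $Q$, and it is at most $d\log k$. We write $\Delta=\min_TG(P,T)$, where $T$ ranges over the structures of the class. When $P$ is in the class, $\Delta=0$.

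For a tree and a positive $R$, we have [7]
$$R^T(x)=\prod_vR_v(x_v)\prod_{e\in T}\exp\iota_e(x),\qquad \iota_{\{u,v\}}(x)=\log\frac{R_{uv}(x_u,x_v)}{R_u(x_u)R_v(x_v)}.\tag{2}$$

### 2.3 Graphical Models with Differential Privacy

With a trusted curator, Zhang et al. [22] fit Bayesian Networks greedily, and Kamath et al. [17] learn product distributions at a nearly optimal rate. Fassy El Fehri et al. [15] study private structure learning in a federated setting.

Cormode et al. [9] estimate marginals in the local model and fit trees to them. Digalakis [12] scores structures by plug-in entropies of noisy frequency tables, collected from several data holders. The protocol of Section 3 follows these two works. Nikolakakis et al. [19] recover a tree from noisy records under a separation condition, and Bravo-Hermsdorff et al. [4] privately estimate the entropy of a tree model. These works do not give minimax rates for locally private density estimation.

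Interaction is known to help for some locally private tasks, including masked parities [18], quadratic functionals [6] and structured sparse means [1]. For ordinary mean estimation it does not improve the rate [2, 14].

## 3 Non-Interactive Learning

**Theorem 3.1.** For each of $\mathcal T$, $\mathcal O_m$ and $\mathcal B_m$, there is a non-interactive $\varepsilon$-locally private protocol with $\tilde O(d^{m+3}/(\alpha^2\varepsilon^2))$ users that achieves $\mathrm{KL}(P\Vert\hat Q)\le\Delta+\alpha$ with probability at least $2/3$. For $\mathcal T$ and $\mathcal O_m$, it runs in polynomial time.

*Proof.* Let $\gamma\le1/6$ and $L=\log(q/\gamma)$. There are $K_0=O(d^{m+1})$ nonempty sets of at most $m+1$ attributes. Apply Lemma 2.1 to the vector of all their cell indicators, divided by $\sqrt{K_0}$. With $\tilde O(K_0/(\gamma^2\varepsilon^2))$ users, we obtain for each set a distribution within $\gamma$ of its marginal in $\ell_1$.

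Mix each estimate with $U$, giving $U$ weight $\gamma$. The $\ell_1$ errors are now at most $3\gamma$, and all entries are at least $e^{-L}$.

For each $v$ and parent set $S$, the estimate on $\{v\}\cup S$ gives a conditional table $\hat Q_{v,S}$ and a conditional entropy $\hat c(v,S)$. The number $\hat c(v,S)$ is within $3\gamma L$ of $-\mathbb E_P\log\hat Q_{v,S}$. It is also within $6\gamma L$ of the true conditional entropy. This is because distributions on at most $q$ points, at $\ell_1$ distance $a\le1/2$, have entropies within $a\log(q/a)$ [10, Theorem 17.3.3].

Output the structure that minimizes $\sum_v\hat c(v,\mathrm{pa}(v))$, with these tables. Then $\mathrm{KL}(P\Vert\hat Q)\le\Delta+9d\gamma L$, so $\gamma=\Theta(\alpha/(d\ell))$ suffices. The minimization is a minimum arborescence problem for $\mathcal T$, and it separates over the attributes for $\mathcal O_m$. ∎

## 4 Interactive Learning

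The previous protocol estimates every probability to accuracy about $\alpha/d$. To save users, we estimate a probability $p$ only to accuracy about $\sqrt{p\alpha/d}+\alpha/d$. This raises two difficulties:

- A record may belong to many rare events at once. We therefore reduce the weight of such records.
- Comparing two edges at this accuracy involves four attributes, and we can afford only $\tilde O(d^2)$ such comparisons. We therefore organize the edge exchanges around a few pivots.

### 4.1 Reweighted Marginals

A *weight* is a public function $\omega:[k]^d\to(0,1]$, and its *mass* is $\mathbb E_P\omega$. Algorithm 1 combines the gradual rescaling of Kamath et al. [17] with a square-root damping, like the one in the Lewis weight iteration of Cohen and Peng [8].

**Algorithm 1: Reweighted Frequencies**

**Input:** Weight $\omega_0$, events $C_1,\dots,C_K$, parameters $\beta,\gamma\in(0,1)$
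**Output:** Weight $\omega$, estimates $\hat p_i$

1. Set $u_i=1$ for all $i$.
2. Repeat $\lceil\log_2(1/\gamma)\rceil+1$ times, with fresh users:
   - (a) Set $\Lambda=\sum_i\mathbf 1_{C_i}/u_i$ and $\omega=\omega_0\min\{1,\sqrt{K/(\beta\Lambda)}\}$.
   - (b) Apply Lemma 2.1 to $\psi_i=\sqrt{\beta/(Ku_i)}\,\omega\mathbf 1_{C_i}$, with $a=\sqrt{\beta\gamma/K}/8$.
   - (c) Rescale the results and clip them at zero, to get estimates $\hat p_i$ of $p_i=\mathbb E_P[\omega\mathbf 1_{C_i}]$.
   - (d) Halve every $u_i$ for which $u_i\ge2\gamma$ and $\hat p_i\le u_i/4$.
3. Return the last $\omega$ and $\hat p$.

Note that $\lVert\psi\rVert_2^2=\beta\omega^2\Lambda/K\le1$ always holds. In all accuracy statements of this section, we work on the event that every application of Lemma 2.1 succeeds.

**Lemma 4.1.** The output satisfies $\omega\le\omega_0$, $\mathbb E_P(\omega_0-\omega)\le\beta$, and $|\sqrt{\hat p_i}-\sqrt{p_i}|\le\sqrt\gamma$ for all $i$.

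*Proof.* We always have $u_i\ge\gamma$, and so
$$|\hat p_i-p_i|\le\sqrt{\gamma u_i}/8\le u_i/8 .$$
Between rounds, $\Lambda$ grows by a factor in $[1,2]$. Hence each $p_i$ shrinks by a factor in $[1,\sqrt2]$. We halve $u_i$ only when $p_i\le3u_i/8$, so $p_i\le u_i$ in every round.

It follows that $\mathbb E_P[\omega\Lambda]=\sum_ip_i/u_i\le K$. Wherever $\omega<\omega_0$, we have $\omega\Lambda\ge\omega_0K/\beta$. Therefore $\mathbb E_P[\omega_0\mathbf 1\{\omega<\omega_0\}]\le\beta$.

Now consider the last round. If $u_i<2\gamma$, then $|\sqrt{\hat p_i}-\sqrt{p_i}|^2\le|\hat p_i-p_i|\le\gamma$.

Otherwise, some earlier round did not halve $u_i$. In the latest such round, $p_i>u_i/8$. In the round after it, $u_i/p_i\le8\sqrt2$, and each later halving decreases this ratio. Thus $u_i\le12p_i$ in the last round, and $|\sqrt{\hat p_i}-\sqrt{p_i}|\le|\hat p_i-p_i|/\sqrt{p_i}\le\sqrt\gamma$. ∎

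From now on, fix $\beta$ and $\gamma$, and let $L=\log(q/\gamma)\ge2$. The *working distribution* of a weight $\omega$ is
$$R=(1-\gamma)P^\omega+\gamma U,\qquad P^\omega=\frac{\omega P}{\mathbb E_P\omega}.$$

A *query* is a list of sets of at most $s$ attributes. To answer it, we run Algorithm 1 from the current weight, on all cells of these sets, with $\gamma/(8q)$ in place of $\gamma$. We keep the new weight. We then normalize each estimated table and mix it with $U$ as above, which gives $\hat R_S$.

Suppose the new mass is at least $1/2$. Then, for the new working distribution $R$ and every listed set $S$,
$$\lVert\sqrt{\hat R_S}-\sqrt{R_S}\rVert_2^2\le\gamma,\qquad \hat R_S,\ R_S\ge e^{-L}.\tag{3}$$
Indeed, the squared error before normalization is at most $\gamma/8$. Normalization multiplies it by at most $8$, because $\lVert a/\lVert a\rVert-b/\lVert b\rVert\rVert\le2\lVert a-b\rVert/\lVert b\rVert$. Mixing with $U$ does not increase Hellinger distance.

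### 4.2 Exchanging Edges in Parallel

Brualdi [5] showed that the edges of two spanning trees can be paired so that each single exchange gives a spanning tree. We need a pairing in which many exchanges can be made together. We construct it from the heavy path decomposition [20].

Root $T$. Continue each edge $u\to v$ with the edge from $v$ to a child with the largest subtree, if $v$ has a child. This partitions the edges into downward paths, called *chains*, which we number arbitrarily.

The *rank* of a chain is the number of other chains used by the path from the root to its top. Every chain of positive rank begins with an edge that at least halves the subtree size, so ranks are at most $\log_2d$.

For a pair of attributes $e$, let $\mathrm{path}(e)$ be the path in $T$ that joins them. It meets each chain in an interval. It meets at most two chains of each rank, one in each of its two vertical parts.

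Number the edges of each chain from $0$. We define:

- A *block* is a set of positions $iw,\dots,(i+1)w-1$ inside a chain, where the width $w$ is a power of two. We call $i$ its index.
- A *slot* is a pair $(e,b)$, where $b$ is a maximal block contained in $\mathrm{path}(e)$. These blocks partition $\mathrm{path}(e)$.
- The *color* of $(e,b)$ consists of the rank of the chain of $b$, the width of $b$, the parity of its index, and one more bit. This bit says whether $\mathrm{path}(e)$ meets a chain of the same rank with a larger number.

There are at most $\chi=4(\lfloor\log_2d\rfloor+1)^2$ colors, and $O(d^2\log^2d)$ slots.

**Lemma 4.2.**

(i) Let $(e_j,b_j)$ be slots of one color with distinct blocks, and let $f_j\in b_j$. Deleting all the $f_j$ from $T$ and adding all the $e_j$ gives a spanning tree.

(ii) For every spanning tree $T^*$, there are slots $(e,b(e))$, $e\in T^*$, with distinct blocks, and a bijection $f:T^*\to T$ with $f(e)\in b(e)$.

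*Proof.* Orient the edges of $T$ downward, and other pairs arbitrarily. Let $M[e,f]=\pm1$ if $f\in\mathrm{path}(e)$, with the sign given by the direction of traversal, and let $M[e,f]=0$ otherwise. Row $e$ expresses the signed incidence vector of $e$ in the basis given by $T$. Hence an exchange gives a spanning tree whenever the corresponding square submatrix of $M$ is nonsingular.

(i) The blocks have equal width, so they are disjoint. Suppose $f_{j'}\in\mathrm{path}(e_j)$ with $j'\ne j$.

If the two blocks lie in different chains, the last bit of the color determines which chain has the larger number.

If they lie in the same chain, let their indices be $i$ and $i'$, which have equal parity. For even $i$, maximality implies that $\mathrm{path}(e_j)$ does not contain all the positions of index $i+1$. It therefore contains no later position, and $i'<i$. For odd $i$, we get $i'>i$ in the same way.

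So a lexicographic order by chain and index, with directions fixed by the color, makes $(M[e_j,f_{j'}])$ triangular. Its diagonal entries are $\pm1$.

(ii) The submatrix of $M$ with rows $T^*$ is nonsingular, and it factors as $M_1M_2$. Here $M_1[e,b]$ is the sign of traversal if $(e,b)$ is a slot and is zero otherwise, while $M_2[b,f]=\mathbf 1\{f\in b\}$. By the Cauchy-Binet formula, some set of $d-1$ blocks gives nonzero minors in both factors. A nonzero term of the first determinant gives $e\mapsto b(e)$. A nonzero term of the second gives $b(e)\mapsto f(e)$. ∎

### 4.3 The Estimator

Fix a working distribution $R$. Each *swap* has a log-ratio $r$, which depends on a set of at most $s$ attributes, called its *scope*:

- For trees, the swap $(e,f)$ adds $e$ and deletes $f$. Its log-ratio is $r=\iota_e-\iota_f$ and its scope is $e\cup f$. We use this notation whether or not the result is a tree.
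- For $\mathcal O_m$, the swap $(v,S)$ replaces $\mathrm{pa}(v)$ by $S$. Its log-ratio is $r=\log R(x_v\mid x_S)-\log R(x_v\mid x_{\mathrm{pa}(v)})$, and its scope is $\{v\}\cup S\cup\mathrm{pa}(v)$.

The *gain* of a swap is $g=\mathbb E_Rr$, and its *size* is $\sigma=\lVert r\rVert_R$. Let $\hat r$, $\hat g$ and $\hat\sigma$ be the same quantities, computed entirely from the estimated table of the scope. The *score* of the swap is
$$g^-=\hat g-2\sqrt\gamma\,\hat\sigma-19L^2\gamma.$$

For a sufficiently small constant $c>0$, we set
$$N=\lceil2\chi\log(4d(\log k)/\alpha)\rceil,\qquad\beta=c\alpha/\ell^6,\qquad\gamma=\beta/d.$$

**Algorithm 2: Interactive Tree Estimator**

**Input:** Accuracy $\alpha$, privacy budget $\varepsilon$
**Output:** Tree-structured distribution $\hat Q$

1. Set $\omega\equiv1$ and pick any spanning tree $T$.
2. Repeat $N$ times:
   - (a) Compute the blocks and slots of $T$.
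   - (b) Query all sets $f\cup f'$ with $f,f'\in T$. In each block $b$, choose a *pivot* $f_b\in b$ such that $g^-(f_b,f)\le0$ for all $f\in b$. If there is none, choose arbitrarily.
   - (c) Query $e\cup f_b$ for all slots $(e,b)$, and score the swaps $(e,f_b)$.
   - (d) For each color and each block, keep the highest-scoring such swap, if its score is positive.
   - (e) Apply the kept swaps of the color with the largest total score.
3. Root $T$ and query all sets $\{v\}\cup\mathrm{pa}(v)$. Return $T$ with the estimated conditional tables.

For $\mathcal O_m$ the algorithm is simpler. We set $\chi=1$ and start from any structure in the class. Each iteration queries the scopes of all swaps $(v,S)$, and applies at every $v$ the highest-scoring swap, if its score is positive.

### 4.4 Privacy Analysis

**Theorem 4.1.** Algorithm 2 is $\varepsilon$-locally private.

*Proof.* Every user takes part in one application of Lemma 2.1. The map $\psi$ is determined by earlier messages, and it takes values in the unit ball whatever these messages are. Changing one record therefore changes one factor of the probability of a transcript, by at most $e^\varepsilon$. ∎

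### 4.5 Accuracy Analysis

We need four lemmas. The first shows that a swap of small size is scored accurately.

**Lemma 4.3.** Under (3), $\mathrm{KL}(R_S\Vert\hat R_S)\le3L^2\gamma$, and every swap with a queried scope satisfies
$$g-4\sqrt\gamma\,\sigma-70L^2\gamma\le g^-\le g.$$

*Proof.* Write $p=R_S$ and $\hat p=\hat R_S$. For $A\subseteq S$, let $z=\log(p_A/\hat p_A)$ and $y=e^{-z/2}$. Marginalization does not increase Hellinger distance, so $\mathbb E_p(1-y)^2\le\gamma$. We have $|z|\le L$ and $|1-y|\ge|z|/(2+|z|)$. Hence $\lVert z\rVert_p\le2L\sqrt\gamma$.

The expression $z+e^{-z}-1$ is at most $z^2/2$ for $z\ge0$, and at most $2(y-1)^2$ for $z<0$. Since $\mathbb E_pe^{-z}=1$,
$$0\le\mathbb E_pz\le2L^2\gamma+2\gamma\le3L^2\gamma .$$
The case $A=S$ is the first claim.

Now let $S$ be the scope of a swap. We have $|r|,|\hat r|\le2L$, and $r-\hat r$ is a signed sum of at most six functions $z$ as above. Write
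$$g-\hat g=\mathbb E_p(r-\hat r)+\sum(p-\hat p)\hat r,\qquad p-\hat p=2\sqrt{\hat p}(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2 .$$
By the Cauchy-Schwarz inequality,
$$|g-\hat g|\le18L^2\gamma+2\sqrt\gamma\,\hat\sigma+2L\gamma\le2\sqrt\gamma\,\hat\sigma+19L^2\gamma .$$
Finally, $\hat\sigma\le\lVert\hat r\rVert_p+2L\sqrt\gamma\le\sigma+14L\sqrt\gamma$. Substituting these into the definition of $g^-$ gives both bounds. ∎

In particular, pivots exist: an edge that minimizes $\mathbb E_R\iota_f$ in its block always qualifies.

Call a family $F$ of swaps *compatible* if applying any subfamily $I$ gives a structure $T_I$ in the class. The families of Lemma 4.2(i) are compatible, and so are swaps at distinct attributes in $\mathcal O_m$. By (2), or by the definition of $R^T$ in the ordered case,
$$R^{T_I}=R^T\exp\Big(\sum_{j\in I}r_j\Big),\qquad G(R,T_I)=G(R,T)-\sum_{j\in I}g_j.\tag{4}$$

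The next lemma shows that, when the gap is small, useful swaps have small total size.

**Lemma 4.4.** Every compatible family satisfies $\sum_{j\in F}\big(g_j+\sigma_j^2/(4L)\big)\le2G(R,T)$.

*Proof.* The average of $R^{T_I}$ over all $I\subseteq F$ is the probability distribution $\bar R=R^T\prod_j(1+e^{r_j})/2$. Therefore
$$0\le\mathrm{KL}(R\Vert\bar R)=G(R,T)-\sum_j\mathbb E_R\big[r_j/2+\log\cosh(r_j/2)\big].$$
The function $\log\cosh(x)/x^2$ decreases for $x>0$, and $\log\cosh L\ge L/2$. Since $|r_j|\le2L$, we get $\log\cosh(r_j/2)\ge r_j^2/(8L)$. ∎

Each query changes the working distribution, and we must control this change. Define
$$B=(2N+1)\beta,\qquad\tau=\frac1{16\chi},\qquad\zeta=2h(B)+d\gamma L,\qquad\eta=\frac{100L^2\gamma}{\tau}.$$
For small $c$, we have $B\le1/2$ and $\beta\le\tau/4$. By Lemma 4.1 the mass always stays at least $1-B$, so (3) applies to every query. Let $T^*$ be a structure with $G(P,T^*)=\Delta$.

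**Lemma 4.5.** If $R$ and $R'$ are consecutive working distributions, then $G(R',T)\le(1+\tau)G(R,T)+\zeta$ for every $T$. Moreover, every working distribution satisfies $G(R,T^*)\le2\Delta+\zeta$.

*Proof.* Suppose two distributions satisfy $\lambda R'\le R$, where $0<\lambda<1$. Write $R=\lambda R'+(1-\lambda)R''$. The entropy of a mixture exceeds the average entropy of its components by at most $h(\lambda)$. Hence $\mathrm{KL}(R\Vert Q)\ge\lambda\mathrm{KL}(R'\Vert Q)-h(\lambda)$ for all $Q$, and
$$G(R',T)\le(G(R,T)+h(\lambda))/\lambda .$$
For consecutive working distributions we may take $\lambda=1-2\beta$. This proves the first claim.

Since $(1-B)P^\omega\le P$, the same inequality gives $G(P^\omega,T^*)\le2\Delta+2h(B)$. Let $Q$ attain this gap. Mix each row of its tables with the uniform row, giving the latter weight $\gamma$. The resulting $Q'$ satisfies $Q'\ge(1-\gamma)^dQ$ and $Q'\ge\gamma^dU$. By convexity,
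$$\mathrm{KL}(R\Vert Q')\le2\Delta+2h(B)+2d\gamma+d\gamma\log(1/\gamma)\le2\Delta+\zeta.\qquad∎$$

**Lemma 4.6.** Let $G_i$ be the gap of the current structure under the current working distribution, after $i$ iterations. Then
$$G_{i+1}\le e^{-1/(2\chi)}G_i+3\Delta/\chi+4\zeta+3d\eta .$$

*Proof.* We begin with trees. Let $T$ be the tree at the start of the iteration. Let $R$ and $R'$ be the working distributions after steps (b) and (c), and write $G=G(R,T)$ and $G^*=G(R,T^*)$. We repeatedly use
$$4\sqrt\gamma\,\sigma\le\tau\sigma^2/(4L)+16L\gamma/\tau.\tag{5}$$

*First, we find a good family under $R$.* Take the swaps $(e,f(e))$ of Lemma 4.2(ii). By (2), their gains sum to $G-G^*$. Some color therefore has total gain at least $(G-G^*)/\chi$. Keep its swaps of nonnegative gain, and denote them by $(e_j,f_j)$, with blocks $b_j$. Lemma 4.4 gives $\sum_j\sigma_j^2/(4L)\le2G$.

*Next, we replace each $f_j$ by its pivot.* Let $g_j^\circ$ and $\sigma_j^\circ$ be the gain and size of $(e_j,f_{b_j})$, and let $A=\sum_jg_j^\circ$. This family is also compatible, so
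$$\sum_j(\sigma_j^\circ)^2/(4L)\le2G-A .$$
The swap $(f_{b_j},f_j)$ has gain $g_j-g_j^\circ$ and size at most $\sigma_j+\sigma_j^\circ$. Its score is nonpositive by the choice of pivot. By Lemma 4.3 and (5),
$$g_j-g_j^\circ\le\tau\,\frac{\sigma_j^2+(\sigma_j^\circ)^2}{4L}+\eta .$$
Summing over $j$ gives
$$(1-\tau)A\ge(G-G^*)/\chi-4\tau G-d\eta .$$
Let $F$ be this family of pivot swaps if the right side is positive, and let $F$ be empty otherwise. In both cases,
$$G(R,T_F)\le(1-1/\chi+4\tau)G+G^*/\chi+d\eta.\tag{6}$$

*Finally, we compare the algorithm's choice with $F$ under $R'$.* Let $F^+$ consist of the swaps of $F$ whose gain under $R'$ is nonnegative. Their total gain is at least $G(R',T)-G(R',T_F)$. By Lemmas 4.3 and 4.4 and by (5), their total score is below their total gain by at most $2\tau G(R',T)+d\eta$.

The algorithm applies a compatible family whose total score is at least that of $F^+$, and gains are at least scores. Hence
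$$G_{i+1}\le G(R',T_F)+2\tau G(R',T)+d\eta .$$
Apply Lemma 4.5 to both gaps on the right, then use (6), $G^*\le2\Delta+\zeta$ and $G\le(1+\tau)G_i+\zeta$. This yields
$$G_{i+1}\le(1+\tau)^2(1-10\tau)G_i+3\Delta/\chi+4\zeta+3d\eta .$$
The leading factor is at most $e^{-8\tau}=e^{-1/(2\chi)}$.

For $\mathcal O_m$, let $R$ and $R'$ be the working distributions before and after the query. Let $F$ replace every parent set by the one in $T^*$. Then (6) holds with $\chi=1$, and the final step is unchanged. ∎

**Theorem 4.2.** For $\mathcal T$ and $\mathcal O_m$, Algorithm 2 outputs a member of the class with
$$H^2(P,\hat Q)\le13\Delta+\alpha$$
with probability at least $2/3$. It uses one bit from each of $\tilde O(d^{m+2}/(\alpha^2\varepsilon^2))$ users, $O(\ell^4)$ rounds, and time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$.

*Proof.* We have $G_0\le d\log k$ and $1/(1-e^{-1/(2\chi)})\le4\chi$. Lemma 4.6 therefore gives
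$$G_N\le\alpha/4+12\Delta+16\chi(\zeta+d\eta).$$
Let $R$ be the final working distribution. By the chain rule, each term of the sum in (1) is at most the divergence between the corresponding joint tables. Lemmas 4.3 and 4.5 then give
$$\mathrm{KL}(R\Vert\hat Q)\le(1+\tau)G_N+\zeta+3dL^2\gamma .$$
Also $\mathrm{TV}(P,R)\le B+\gamma$. By the triangle inequality,
$$H^2(P,\hat Q)\le2(B+\gamma)+\mathrm{KL}(R\Vert\hat Q)\le13\Delta+\alpha/2+O\big(\chi h(B)+\chi^2L^2\beta\big).$$
Here $\chi=O(\ell^2)$, $N=O(\ell^3)$, $L=O(\ell+\log(1/c))$ and $h(B)=O(BL)$. The last term is thus $O(\alpha c\log^2(1/c))$, which is at most $\alpha/2$ for small $c$.

There are at most $2N+1$ queries, each with $O(\ell)$ rounds. Each query has $K=\tilde O(d^{m+1})$ cells. For trees, this is because a slot is compared only with the pivot of its block. A round therefore needs
$$\tilde O\big(K/(\beta\gamma\varepsilon^2)\big)=\tilde O\big(d^{m+2}/(\alpha^2\varepsilon^2)\big)$$
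users, including the cost of a union bound over all rounds. The weight is a product of at most $2N+1$ explicit factors, so all computations take polynomial time. ∎

## 5 Lower Bounds

We use a coordinatewise testing argument in the style of Assouad, as in [2, 13]. The first lemma is a contraction bound of a standard type (compare [14, 16]). We prove the form that we need.

### 5.1 The Information in a Transcript

Let $\Pi_P$ be the law of the transcript, including the public coins, when the records are drawn from $P$.

**Lemma 5.1.** For every $\varepsilon$-locally private protocol, there are functions $\varphi_i:[k]^d\to[0,2\varepsilon]$, determined by the transcript, such that for all $P$ and $P'$,
$$\mathrm{KL}(\Pi_P\Vert\Pi_{P'})\le\sum_{i=1}^n\mathbb E_{\Pi_P}\big(\mathbb E_{P'}\varphi_i-\mathbb E_P\varphi_i\big)^2 .$$
For a non-interactive protocol, each outer expectation may be replaced by $e$ times an expectation under a law that does not depend on $P$ or $P'$.

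*Proof.* Fix the public coins. The probability of a transcript $\pi$ factors as $\prod_iF_i(\pi,x_i)$. If $\pi$ is possible, privacy implies that each $F_i(\pi,\cdot)$ is positive and varies by a factor of at most $e^\varepsilon$. Set $\varphi_i=F_i/\min_xF_i-1$, and
$$a_i=\frac{\mathbb E_{P'}\varphi_i-\mathbb E_P\varphi_i}{1+\mathbb E_P\varphi_i}.$$
Then $\Pi_{P'}/\Pi_P=\prod_i(1+a_i)$.

The factor $1+a_i$ is the likelihood ratio for changing the distribution of user $i$ alone, so $\mathbb E_{\Pi_P}a_i=0$. We also have $1+a_i\ge1/e$, and in this range $-\log(1+a_i)\le-a_i+a_i^2$. This proves the inequality.

Without interaction, $\varphi_i$ depends only on the public coins and on message $i$. Their law is at most $e^\varepsilon\le e$ times their law when user $i$ holds some fixed record. ∎

### 5.2 Three Hard Families

Let $t=\lfloor d/2\rfloor$ and $\rho=3200\alpha/t$, so that $2\rho t\le1/2$. A record consists of $t$ attributes $z$, followed by $t$ *leaves*. Any remaining attribute is constant.

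Let $\mathcal S$ be the collection of $m$-subsets of $[t]$, and write $z^S=\prod_{u\in S}z_u$. Each leaf $v$ gets an independent label $\theta_v$. The label is $\star$ with probability $1/2$, and otherwise it is uniform in $\mathcal S$.

- **Family A.** The vector $z$ is uniform in $\{\pm1\}^t$. Given $z$, the leaves are independent bits $y_v$. The mean of $y_v$ is $\rho$ if $\theta_v=\star$, and $\rho(1-z^S)$ if $\theta_v=S$.
- **Family B.** We add a random *mask*, which is part of the distribution and is shared by all records. Each leaf is independently *active* with probability $1/2$, and has a uniform baseline bit $c_v$. An active leaf shows $c_v\oplus y_v$, with $y_v$ as in Family A. An inactive leaf shows a fresh uniform bit.
- **Family C** ($k\ge3$, $m\ge1$). With probability $1-\rho$, all $2t$ attributes equal a third symbol $\bot$. Otherwise $z$ is uniform in $\{\pm1\}^t$. In that case $y_v$ is a fresh uniform sign if $\theta_v=\star$, and $y_v=z^S$ if $\theta_v=S$.

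In Families A and C, we call all leaves active. All these distributions belong to $\mathcal O_m$. In Family C, the other $z_u$ and the leaves labeled $\star$ have $z_1$ as their parent.

### 5.3 Analysis

**Theorem 5.1.** Suppose that an $\varepsilon$-locally private protocol with $n$ users learns $\mathcal O_m$ to error $\alpha$.

(a) In $H^2$, $n=\Omega(d^{m+2}/(\alpha^2\varepsilon^2))$.

(b) In $H^2$ and without interaction, $n=\Omega(d^{m+3}/(\alpha^2\varepsilon^2))$.

(c) In KL, for $k\ge3$ and $m\ge1$, $n=\Omega(d^{m+3}/(\alpha^2\varepsilon^2))$.

By inclusion, the same bounds hold for $\mathcal B_m$ and, with $m=1$, for $\mathcal T$.

*Proof.* We use Families A, B and C, respectively.

*First, we turn the estimate into tests.* For each active leaf $v$, we construct a test of whether $\theta_v=\star$. It may use $\hat Q$, the mask and the other labels. We show that at most $t/100$ tests err whenever the loss is at most $\alpha$.

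In Families A and B, fix the mask, and suppose two labelings differ at an active leaf $v$. For at least half of all $z$, the mean of $y_v$ is zero under one labeling and at least $\rho$ under the other. Given such a $z$, consider the event that $v$ is the only active leaf with $y_v=1$. Its probability is zero under one labeling, and at least $\rho(1-2\rho t)\ge\rho/2$ under the other.

These events are disjoint, so each differing leaf contributes at least $\rho/8$ to $H^2$. The labeling closest to $\hat Q$ is within $4\alpha$ of the truth in $H^2$. It therefore has at most $32\alpha/\rho=t/100$ wrong active labels, and we read the tests from it.

In Family C, condition both distributions on the first $2t$ attributes being signs. The conditional divergence is at most $\alpha/\rho$. Let $\hat q_v(z,y_{<v})$ and $p_v(z)$ be the estimated and true conditional probabilities of $y_v=1$, with $\hat q_v=1/2$ where it is undefined. The chain rule and Pinsker's inequality give
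$$\sum_v\mathbb E(\hat q_v-p_v)^2\le\alpha/(2\rho),$$
where the expectation is under the true conditional law.

The law of $(z,y_{<v})$ does not depend on $\theta_v$. We may therefore declare $\star$ exactly when $\mathbb E(\hat q_v-1/2)^2<1/16$. Since $p_v$ is either identically $1/2$ or $\{0,1\}$-valued, each wrong test contributes at least $1/16$ to the sum. So at most $8\alpha/\rho\le t/100$ tests err.

*Next, we show that the transcript must be informative.* The protocol fails with probability at most $1/3$ on every instance, and the expected number of active leaves is at least $t/2$. The average error probability at an active leaf is thus at most $1/3+1/50<0.36$.

Let $P_{v,\star}$ and $P_{v,S}$ be the distributions obtained by setting the label of $v$. Define
$$\kappa=\frac1{t|\mathcal S|}\sum_{v}\sum_{S\in\mathcal S}\mathbb E\big[\mathrm{KL}(\Pi_{P_{v,\star}}\Vert\Pi_{P_{v,S}})\ \big|\ v\text{ active}\big],$$
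where the expectation is over the mask and the other labels. By Pinsker's and Jensen's inequalities, the average error probability is at least $(1-\sqrt{\kappa/2})/2$. Hence $\kappa\ge1/8$.

*Finally, we bound $\kappa$ from above.* For a function $\varphi$ with values in $[0,2\varepsilon]$, put
$$D_{v,S}=\mathbb E_{P_{v,S}}\varphi-\mathbb E_{P_{v,\star}}\varphi .$$

(a) Let $\delta_v(z)$ be the expected change in $\varphi$, given $z$, when $y_v$ is changed from $0$ to $1$. Then $D_{v,S}=-\rho\,\mathbb E_z[z^S\delta_v(z)]$. By Bessel's inequality,
$$\sum_SD_{v,S}^2\le\rho^2\,\mathbb E_z\delta_v(z)^2.\tag{7}$$
Since $|\delta_v|\le2\varepsilon$, Lemma 5.1 gives $\kappa\le4n\rho^2\varepsilon^2/|\mathcal S|$.

(b) Inequality (7) still holds. By the second part of Lemma 5.1, we may now fix $\varphi$ before averaging over the mask. Let $\hat\varphi_z(J)$, $J\subseteq[t]$, be the Fourier coefficients of $\varphi(z,\cdot)$ as a function of the displayed leaf bits.

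Taking the difference in coordinate $v$ keeps the terms with $v\in J$, and doubles them up to sign. Averaging over the inactive leaves keeps only the terms in which all of $J\setminus\{v\}$ is active. For a given $J$, this has probability $2^{1-|J|}$.

By Jensen's inequality, we may move the average over the active leaves outside the square. After averaging over the baselines, the displayed active bits are uniform and independent of $z$. Parseval's identity then gives
$$\mathbb E\big[\delta_v(z)^2\mid v\text{ active}\big]\le4\,\mathbb E_z\sum_{J\ni v}2^{1-|J|}\hat\varphi_z(J)^2 .$$
Since $|J|2^{1-|J|}\le1$, the sum of these bounds over all $v$ is at most $16\varepsilon^2$. Therefore $\kappa\le16e\,n\rho^2\varepsilon^2/(t|\mathcal S|)$.

(c) Fix all the labels. For $\theta_v=\star$, we have $D_{v,S}=\rho\,\mathbb E[\varphi\,y_vz^S\mid z_1\ne\bot]$. The functions $y_vz^S$, over all such $v$ and all $S$, are orthonormal under this conditional law. Hence
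$$\sum_{v:\theta_v=\star}\sum_SD_{v,S}^2\le4\rho^2\varepsilon^2 .$$
All these comparisons start from the same distribution, so they share the outer expectation in Lemma 5.1. Averaging over the labels, and using $\Pr[\theta_v=\star]=1/2$, gives $\kappa\le8n\rho^2\varepsilon^2/(t|\mathcal S|)$.

The three claims now follow from $\kappa\ge1/8$, $|\mathcal S|=\Theta(d^m)$ and $\rho=\Theta(\alpha/d)$. ∎

## 6 Conclusions & Future Work

In this paper, we determined the locally private sample complexity of learning trees and ordered Bayesian Networks, up to logarithmic factors. Theorems 3.1, 4.2 and 5.1 together give every entry of the table in Section 1.2.

The hard families explain the role of interaction. It lets the analyst discover which events are rare, so that one message can be informative about many of them. In KL divergence this does not suffice, because a single rare event can carry an error at every attribute.

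Several questions remain open. First, for total variation error $\alpha$, our interactive bounds for trees are $\Omega(d^3/(\alpha^2\varepsilon^2))$ and $\tilde O(d^3/(\alpha^4\varepsilon^2))$, which match in $d$ and $\varepsilon$ but not in $\alpha$. Second, for in-degree $m\ge2$ and an unknown order, we only place the interactive Hellinger exponent between $m+2$ and $m+3$. Finally, we have not optimized the dependence on the alphabet size, the logarithmic factors, or the number of rounds.
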